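# A short proof of the error formulas for gradient estimation schemes for noisy functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Brekelmans, Driessen, Hamers and den Hertog studied the mean and variance of the squared error of five gradient estimation schemes, under i.i.d. noise with mean zero and finite fourth moment. We give a single short proof of their theorems for four of these: Plackett-Burman designs, factorial designs, and central and replicated central differences. The proof expands one square and applies one Parseval identity. It gives the variance of the total error exactly. With derivatives bounded along the sampling directions, it also lowers the deterministic term in their two Design of Experiments (DoE) bounds by a factor $n$, the dimension. The factorial bound requires the third moments of the design to vanish. This condition is weaker than the sign symmetry used in the original proof and cannot be dropped. For the fifth scheme, forward differencing, we recover the two original moment formulas and give a sharp replacement for a variance bound that is false for $n\ge2$.

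**Key words:** Design of Experiments, finite differences, gradient estimation, noisy functions, spherical designs

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, and suppose that $\nabla f(x)$ has to be estimated from observations
$$g(y)=f(y)+\varepsilon(y).\tag{1}$$
The errors of different evaluations, replicates included, are i.i.d. with mean $0$, variance $\sigma^2$, third moment $M_3$ and finite fourth moment $M_4$. Their distribution need not be symmetric.

Brekelmans, Driessen, Hamers and den Hertog [2] split the error of an estimator $\hat\beta$ into a deterministic and a stochastic part. For each of five schemes they state a theorem with three assertions: the mean of the squared stochastic error, its variance, and a bound on the variance of $\|\hat\beta-\nabla f(x)\|^2$. Their main results are Theorems 4 and 5, on DoE schemes. The proofs expand fourth powers scheme by scheme, which for the DoE schemes leads to a sum over six indices. All references to [2] are to the 2003 text; we have not compared it with the journal version.

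In this paper we show that Theorems 2–5 of [2] are one statement about unit vectors. Each of the four schemes samples along unit vectors that sum to zero and satisfy a Parseval identity. The squared error is then a constant plus three uncorrelated sums, and the variance of each sum takes one line. The same Parseval identity bounds the deterministic error.

Another route to these variances is the general formula for the variance of a quadratic form; see Atiqullah [1] and Seber and Lee [8, Theorem 1.6]. One would first prove that formula, usually by sorting fourfold products of errors by index pattern, and then evaluate its trace, diagonal and skewness terms for the scheme at hand. Our proof needs neither step. Its probabilistic content is Lemma 1 below, an elementary case of the orthogonal decomposition that goes back to Hoeffding [7]. The usefulness of equal diagonal entries, which here means directions of equal length, is already present in [1].

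The geometric ingredients also have precedents. Our conditions on the directions define a spherical 2-design in the sense of Delsarte, Goethals and Seidel [4]. Farzin, Pun, Braun and Shames [5] study the bias of gradient estimators built on such designs. They note that central differencing is an example and that 3-designs cancel the quadratic Taylor term. Our estimate of the deterministic error is the standard argument for simplex gradients; see Coope and Tappenden [3, Theorem 4] for regular simplices and Hare, Jarry-Bolduc and Planiden [6, Theorem 3.3] for centred schemes. What we add is the combination of these ideas into one proof of the theorems of [2], together with the corrections it reveals. No result from these papers is used without proof.

Section 2 contains the proof. Sections 3 and 4 apply it to finite differences and to DoE schemes, and Section 3 also treats forward differencing. Section 5 compares the schemes, and Section 6 concludes.

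## 2 Gradient estimation using spherical designs

### 2.1 The scheme

Fix $x$ and a step size $h>0$. Let $d_1,\dots,d_N\in\mathbb R^n$ be unit vectors, repetitions allowed, such that
$$\sum_k d_k=0,\qquad \sum_k d_kd_k^T=\frac Nn\,I.\tag{2}$$
The second condition gives the Parseval identity
$$\sum_k (y^Td_k)^2=\frac Nn\,\|y\|^2\qquad(y\in\mathbb R^n).\tag{3}$$
For one bound we also need the third moments of the directions to vanish:
$$\sum_k d_{ki}\,d_{kj}\,d_{kl}=0\qquad\text{for all } i,j,l.\tag{4}$$
This holds, for instance, if the directions can be grouped in pairs $d,-d$.

The estimator is
$$\hat\beta=a\sum_k g(x+hd_k)\,d_k,\qquad a=\frac{n}{Nh}.\tag{5}$$
Write $\varepsilon_k$ for the error of the $k$-th evaluation. Then $\hat\beta-\nabla f(x)=b+s$, where
$$b=a\sum_k f(x+hd_k)\,d_k-\nabla f(x),\qquad s=a\sum_k\varepsilon_kd_k.$$
These are the deterministic and stochastic errors, called $\mathrm{error}_d$ and $\mathrm{error}_s$ in [2].

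Whenever $D_q$ appears in a statement ($q=2,3$), we assume that $f$ is $q$ times continuously differentiable near the segments from $x$ to the sample points, and that
$$\big|\nabla^qf(x+td_k)[d_k,\dots,d_k]\big|\le D_q\qquad(0\le t\le h,\ k=1,\dots,N).$$
These are the derivatives that occur in the Taylor remainders of [2]; see also the Appendix.

### 2.2 The errors

**Lemma 1.** *The variables $\varepsilon_k$, $\varepsilon_k^2$ and $\varepsilon_k\varepsilon_l$ $(k<l)$ have variances $\sigma^2$, $M_4-\sigma^4$ and $\sigma^4$, respectively. They are pairwise uncorrelated, except that $\mathrm{Cov}(\varepsilon_k,\varepsilon_k^2)=M_3$.*

**Proof.** The stated values follow from the definitions. Two variables without a common index are independent. In each remaining pair, one member is a product $\varepsilon_k\varepsilon_l$ with a factor that is absent from the other member. That factor is independent of the rest and has mean zero, so both this member and the product of the pair have mean zero. ■

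**Theorem 1.** *For unit vectors satisfying (2) we have*
$$\begin{aligned}
E\|s\|^2&=\frac{n^2\sigma^2}{Nh^2},\\
\mathrm{VAR}\,\|s\|^2&=\frac{n^4}{N^3h^4}\Big(M_4+\Big(\frac{2N}{n}-3\Big)\sigma^4\Big),\\
\mathrm{VAR}\,\|\hat\beta-\nabla f(x)\|^2&=\mathrm{VAR}\,\|s\|^2+\frac{4n\sigma^2}{Nh^2}\,\|b\|^2 .
\end{aligned}$$
*Moreover, $\|b\|^2\le\frac14nh^2D_2^2$. If (4) holds, then also $\|b\|^2\le\frac1{36}nh^4D_3^2$.*

**Proof.** Since $\|d_k\|=1$,
$$\|b+s\|^2=\|b\|^2+\underbrace{2a\sum_k(b^Td_k)\,\varepsilon_k}_{U}+\underbrace{a^2\sum_k\varepsilon_k^2}_{V}+\underbrace{2a^2\sum_{k<l}(d_k^Td_l)\,\varepsilon_k\varepsilon_l}_{W},$$
and $\|s\|^2=V+W$. In particular $E\|s\|^2=a^2N\sigma^2$.

By Lemma 1, $W$ is uncorrelated with $U$ and $V$, and $\mathrm{Cov}(U,V)=2a^3M_3\,b^T\sum_kd_k=0$. So the variances of $U$, $V$ and $W$ add. Lemma 1 and (3), applied with $y=b$ and with $y=d_k$, give
$$\begin{aligned}
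\mathrm{VAR}\,U&=4a^2\sigma^2\sum_k(b^Td_k)^2=4a^2\sigma^2\,\frac Nn\,\|b\|^2,\\
\mathrm{VAR}\,V&=a^4N(M_4-\sigma^4),\\
\mathrm{VAR}\,W&=2a^4\sigma^4\sum_k\sum_{l\ne k}(d_k^Td_l)^2=2a^4\sigma^4N\Big(\frac Nn-1\Big).
\end{aligned}$$
Inserting $a=n/(Nh)$ proves the three equalities.

For the bounds, write $f(x+hd_k)=f(x)+hd_k^T\nabla f(x)+r_k$. By Taylor's formula $|r_k|\le R:=h^2D_2/2$, and by (2) we have $b=a\sum_kr_kd_k$. Cauchy–Schwarz and (3) now give
$$\|b\|^2=a\sum_kr_k\,(b^Td_k)\le a\cdot\sqrt N R\cdot\sqrt{N/n}\,\|b\|=\frac{\sqrt n\,R}{h}\,\|b\|,$$
so $\|b\|^2\le nR^2/h^2$. Under (4) we have $\sum_k\big(d_k^T\nabla^2f(x)d_k\big)d_k=0$. We may then remove the quadratic Taylor term from each $r_k$ and use $R=h^3D_3/6$. ■

Normal noise provides a check. In that case the components of $s$ are independent with variance $v=n\sigma^2/(Nh^2)$. Hence $\|b+s\|^2/v$ is noncentral $\chi^2$, and $\mathrm{VAR}\,\|b+s\|^2=2nv^2+4v\|b\|^2$. Theorem 1 gives the same value for $M_4=3\sigma^4$.

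## 3 Gradient estimation using finite differencing

### 3.1 Central and replicated central finite differencing

Replicated central finite differencing (RCFD) estimates the $i$-th partial derivative by the average of $K$ independent copies of $\big(g(x+he_i)-g(x-he_i)\big)/(2h)$. Central finite differencing (CFD) is the case $K=1$. The following statement is Theorems 2 and 3 of [2].

**Theorem 2.** *For RCFD, and with $K=1$ for CFD, we have*
$$\begin{aligned}
E\|s\|^2&=\frac{n\sigma^2}{2h^2K},\\
\mathrm{VAR}\,\|s\|^2&=\frac{n}{8h^4K^3}\big(M_4+(4K-3)\sigma^4\big),\\
\mathrm{VAR}\,\|\hat\beta-\nabla f(x)\|^2&\le\mathrm{VAR}\,\|s\|^2+\frac{nh^2\sigma^2D_3^2}{18K}.
\end{aligned}$$

**Proof.** The estimator is (5), with each of the directions $\pm e_i$ taken $K$ times. These satisfy (2) and (4), so Theorem 1 applies with $N=2nK$. ■

### 3.2 Forward finite differencing

Forward finite differencing (FFD) uses $\hat\beta_i=\big(g(x+he_i)-g(x)\big)/h$. It is not of the form (5), but Lemma 1 still does the work. Let $\varepsilon_0$ be the error at $x$ and $\varepsilon_i$ the error at $x+he_i$. The error of $\hat\beta$ is again $b+s$, now with $s_i=(\varepsilon_i-\varepsilon_0)/h$ and a deterministic vector $b$. Taylor's formula gives $|b_i|\le hD_2/2$, where $D_2$ refers to the directions $e_i$.

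**Theorem 3.** *For FFD we have*
$$\begin{aligned}
E\|s\|^2&=\frac{2n\sigma^2}{h^2},\\
\mathrm{VAR}\,\|s\|^2&=\frac{n}{h^4}\big(n(M_4-\sigma^4)+M_4+3\sigma^4\big),\\
\mathrm{VAR}\,\|\hat\beta-\nabla f(x)\|^2&\le\mathrm{VAR}\,\|s\|^2+n(n+1)\sigma^2D_2^2+\frac{2n(n-1)|M_3|D_2}{h^2}.
\end{aligned}$$
*Equality holds in the last line for $f(y)=\pm\frac12D_2\|y\|^2$, with a suitable sign.*

**Proof.** Put $B=\sum_ib_i$, where $i$ runs from $1$ to $n$. Then
$$\|b+s\|^2=\|b\|^2+\frac2h\Big(\sum_ib_i\varepsilon_i-B\varepsilon_0\Big)+\frac1{h^2}\Big(\sum_i\varepsilon_i^2+n\varepsilon_0^2\Big)-\frac2{h^2}\sum_i\varepsilon_0\varepsilon_i .$$
The mean is $\|b\|^2+2n\sigma^2/h^2$. By Lemma 1 the variance is
$$\frac{(n+n^2)(M_4-\sigma^4)+4n\sigma^4}{h^4}+\frac{4\sigma^2}{h^2}\big(\|b\|^2+B^2\big)-\frac{4(n-1)M_3B}{h^3}.$$
Setting $b=0$ gives the two equalities, and $|b_i|\le hD_2/2$ gives the inequality. For the stated functions all $b_i$ equal $\pm hD_2/2$, so equality holds when the sign makes $M_3B\le0$. ■

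The two equalities are those of [2, Theorem 1]. The inequality there has $2n\sigma^2D_2^2$ in place of our last two terms. This agrees with ours for $n=1$. For $n\ge2$ and $\sigma,D_2>0$ it is false, even for normal noise, as the case of equality shows. The reason is that equation (10) of [2] omits the mixed moments of different components of $s$, all of which contain $\varepsilon_0$.

## 4 Gradient estimation using DoE

### 4.1 Plackett-Burman

A Plackett-Burman design consists of vectors $p_1,\dots,p_N\in\{-1,1\}^n$ such that the matrix $H$ with rows $(1,p_k^T)$ satisfies $H^TH=NI$. As in [2], one observes $g$ at $x+hd_k$, where $d_k=p_k/\sqrt n$, and takes for $\hat\beta$ the slope of the least squares affine fit.

**Theorem 4.** *For Plackett-Burman designs we have*
$$\begin{aligned}
E\|s\|^2&=\frac{n^2\sigma^2}{Nh^2},\\
\mathrm{VAR}\,\|s\|^2&=\frac{n^4}{N^3h^4}\Big(M_4+\Big(\frac{2N}{n}-3\Big)\sigma^4\Big),\\
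\mathrm{VAR}\,\|\hat\beta-\nabla f(x)\|^2&\le\mathrm{VAR}\,\|s\|^2+\frac{n^2\sigma^2D_2^2}{N}.
\end{aligned}$$

**Proof.** The $d_k$ are unit vectors, and $H^TH=NI$ is exactly (2). The matrix of the normal equations is therefore $\mathrm{diag}(N,h^2N/n,\dots,h^2N/n)$, so the slope is (5). Apply Theorem 1. ■

This implies [2, Theorem 4], which has $n^3$ instead of $n^2$ in the last term.

### 4.2 Factorial designs

Full and fractional factorial designs are used in the same way, with $N=2^{n-p}$ sign vectors satisfying $H^TH=NI$. The derivation in [2] also uses that the design contains $-d_k$ together with $d_k$. This is true for full factorial designs but not for all fractions. We need only its consequence (4).

**Theorem 5.** *For factorial designs with $H^TH=NI$, the two equalities of Theorem 4 hold. If the design satisfies (4), then*
$$\mathrm{VAR}\,\|\hat\beta-\nabla f(x)\|^2\le\mathrm{VAR}\,\|s\|^2+\frac{n^2h^2\sigma^2D_3^2}{9N}.$$

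**Proof.** As in the proof of Theorem 4, condition (2) holds and the estimator is (5). Apply Theorem 1 with its second bound on $\|b\|^2$. ■

This implies [2, Theorem 5], which again has $n^3$ instead of $n^2$. The Appendix shows that (4) is necessary for either version of the inequality.

## 5 Comparison of the five schemes

For every scheme the mean squared error is $\|b\|^2+E\|s\|^2$. Table 1 lists the bound on the first term, the value of the second, and the step size $h_e$ that minimizes their sum. Here $\sigma>0$, and $D_2,D_3$ are positive constants valid for all directions and step sizes under comparison.

| Scheme | Evaluations | Bound on $\Vert b\Vert^2$ | $E\Vert s\Vert^2$ | $h_e$ |
|---|---|---|---|---|
| FFD | $n+1$ | $\frac14nh^2D_2^2$ | $\frac{2n\sigma^2}{h^2}$ | $\big(\frac{8\sigma^2}{D_2^2}\big)^{1/4}$ |
| CFD | $2n$ | $\frac1{36}nh^4D_3^2$ | $\frac{n\sigma^2}{2h^2}$ | $\big(\frac{9\sigma^2}{D_3^2}\big)^{1/6}$ |
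| RCFD | $2nK$ | $\frac1{36}nh^4D_3^2$ | $\frac{n\sigma^2}{2h^2K}$ | $\big(\frac{9\sigma^2}{KD_3^2}\big)^{1/6}$ |
| Plackett-Burman | $N$ | $\frac14nh^2D_2^2$ | $\frac{n^2\sigma^2}{Nh^2}$ | $\big(\frac{4n\sigma^2}{ND_2^2}\big)^{1/4}$ |
| Factorial, with (4) | $N$ | $\frac1{36}nh^4D_3^2$ | $\frac{n^2\sigma^2}{Nh^2}$ | $\big(\frac{18n\sigma^2}{ND_3^2}\big)^{1/6}$ |

*Table 1: Errors and step sizes of the five schemes.*

In [2] the deterministic bounds for the DoE schemes are $n$ times those of their finite difference counterparts. That gap has disappeared. A Plackett-Burman design has the same deterministic bound as FFD, while its mean squared stochastic error is smaller by the factor $2N/n>2$. A factorial design satisfying (4) and RCFD with the same number of evaluations have the same stochastic mean and variance, and the same bounds.

## 6 Conclusions

Under i.i.d. centred noise with finite fourth moment, the formulas of [2] for central differences, replicated central differences and the two DoE schemes depend on three facts only. The directions have equal length, they sum to zero, and they satisfy a Parseval identity. The first two facts remove the skewness of the noise from the answer, and the third evaluates the remaining sums. The bounds in terms of $D_3$ need condition (4) as well. Forward differencing lacks this structure, which is why its corrected variance bound involves $M_3$.

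## Appendix: hypotheses for the DoE schemes

Two examples show that our hypotheses do not weaken Theorem 5 of [2]. In both, $x=0$ and $\sigma>0$.

**Condition (4) is necessary.** Suppose that $\sum_kd_{ki}d_{kj}d_{kl}\neq0$ for some $i,j,l$. This happens, for example, in the $2^{3-1}$ design whose third column is the product of the first two. Take $f(y)=y_iy_j$. Then we may take $D_3=0$, while
$$b_l=ah^2\sum_kd_{ki}d_{kj}d_{kl}\ne0 .$$
By Theorem 1 the variance of the total squared error exceeds $\mathrm{VAR}\,\|s\|^2$. So the inequality fails, both in our form and in that of [2].

**The constant $D_3$ must bound directional derivatives.** Take the full factorial design with $n=2$ and $N=4$, and let $f(y)=(y_1+y_2)^3/6$. All third order partial derivatives equal $1$, and $b=\frac13h^2(1,1)^T$. By Theorem 1 the variance of the total squared error exceeds $\mathrm{VAR}\,\|s\|^2$ by exactly $\frac49h^2\sigma^2$. The bound of [2] with $D_3=1$ would allow only $\frac29h^2\sigma^2$. Hence $D_3$ cannot be read as a bound on the partial derivatives alone.
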